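# The exact regret of personalized Gaussian mean estimation under communication constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ users estimates its own $d$-dimensional Gaussian mean, drawn from an unknown Gaussian population, after every user broadcasts $B$ bits. Zhou and Diggavi found the order of the minimax total regret when $B$ equals $d$ up to logarithmic factors, and left other budgets open. For a known population variance, we determine the regret within universal constants for all parameter values, and within a factor $1+o(1)$ as $d\to\infty$, uniformly in the other parameters. For an unknown variance, we find the exact limit as $m,d\to\infty$ with $B/d$ fixed, and the least rate at which a prescribed regret curve can be met at all variances simultaneously. Not knowing the variance is asymptotically free without constraints, but it can double the regret at low rates.**

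## I. Introduction

A user with few samples can improve its estimate by shrinking it toward the population it belongs to. The center and spread of that population must be learned from other users, and in a federated system this consumes communication. The total regret measures the resulting loss against an oracle that knows the population.

Zhou and Diggavi [21] posed this problem for a population $\mathcal N(\mu,\sigma^2\mathbb I_d)$, with $n$ samples of noise variance $\sigma_o^2$ at each user. Write $\sigma_n^2=\sigma_o^2/n$. Their main result [21, Theorem IV.1] states that, for $\|\mu\|^2\le d$ and bounded $\sigma$, the minimax regret is $\Theta(d\sigma_n^4/(\sigma_n^2+\sigma^2))$ for some $B=\tilde\Theta(d)$. Their scheme uses order $d\log(mn)$ bits, and their converse loses factors of $\log m$. They ask for the regret over the whole range of $(n,\sigma^2,d,B)$.

**Contributions:** Theorem III.1 answers this question for known variance. It has no logarithmic gaps, and its constant is exact in high dimension. Theorem IV.1 treats unknown variance. For example, if $\mu\in\mathbb R^d$ and $\sigma\ge0$ are both unrestricted, then as $m,d\to\infty$ with $B/d$ fixed the minimax regret is

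$$
(1+o(1))\,\frac{d\sigma_n^2}{\alpha},\qquad\text{where}\quad \ln\frac1{1-\alpha}+\alpha=\frac{2B\ln2}{d}.
$$

The added term $\alpha$ is the price of the unknown variance. Theorem IV.2 gives the rate threshold for a whole regret curve. It shows that, for a guarantee at every $\sigma$ as in [21, Theorem IV.3], the $\log m$ in the budget can be removed while the $\log n$ cannot (Corollary IV.3).

**Organization:** Section II gives the model and reviews earlier work. Sections III and IV treat known and unknown variance. The coding lemmas and two limiting arguments are proved in the appendix.

## II. Problem Setting

There are $m\ge2$ users, with parameters $\theta_i\overset{iid}\sim G=\mathcal N(\mu,\sigma^2\mathbb I_d)$. User $i$ observes $n$ independent samples from $\mathcal N(\theta_i,\sigma_o^2\mathbb I_d)$, with $\sigma_o$ known. The sample means are

$$x_i\overset{iid}\sim\mathcal N(\mu,t\mathbb I_d),\qquad t=\sigma^2+\sigma_n^2 .$$

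The family $\mathcal G$ of populations is described by

$$\Theta=\{(\mu,t):\|\mu\|^2\le dD^2,\ t_0\le t\le t_1\},$$

where $0<D\le\infty$ and $\sigma_n^2\le t_0\le t_1\le\infty$. The variance is known when $t_0=t_1$.

As in [21, Section IV], the users share randomness $U$, and user $i$ broadcasts one binary string $Z_i$ computed from its data and $U$. For each value of $U$ the possible strings are prefix-free, so a user scheduled to be silent sends the empty string. We require $\mathbb E_G|Z_i|\le B$ for all $i$ and $G\in\mathcal G$, and call

$$r=2B\ln 2/d$$

the *rate*. Entropies are in nats, so Kraft's inequality gives $H_G(Z_i|U)\le dr/2$.

User $i$ forms $\hat\theta_i$ from its data, $Z_{-i}$ and $U$. The residuals about a sample mean are independent of $(\theta_i,x_i)$ and have a known law, so they can be simulated from $U$. We therefore let $x_i$ be the data of user $i$.

### A. Performance metric

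The oracle estimate is $\mathbb E_G[\theta_i|x_i]=x_i+\sigma_n^2s_i$, where $s_i=(\mu-x_i)/t$. Write $\hat\theta_i=x_i+\sigma_n^2\hat s_i$. By orthogonality, the total excess mean square error over the oracle is

$$
\mathrm{TotReg}(\hat\theta_{1:m};G)=d\sigma_n^4R(\mu,t),\qquad R(\mu,t)=\frac1d\sum_{i=1}^m\mathbb E\|\hat s_i-s_i\|^2. \tag{1}
$$

The minimax regret $\mathrm{TotReg}(\mathcal G,B)$ is the infimum over protocols of the supremum of (1) over $\mathcal G$. For a given $t$, the substitution $\hat\mu_i=x_i+t\hat s_i$ yields

$$R(\mu,t)=\frac1{dt^2}\sum_i\mathbb E\|\hat\mu_i-\mu\|^2. \tag{2}$$

Rescaling the $x_i$ lets us take $t_0=1$ when bounding $R$.

We write $\|W\|_q=(\mathbb E\|W\|^q)^{1/q}$, and $\asymp$ for equality within universal constants. The positive constants $c,C$ may change from line to line. They are universal unless a statement holds some quantities fixed, in which case they may depend on those.

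### B. Related works

For estimating a common mean at a fusion center, the order of the risk was developed in [20], [2] and settled by Cai and Wei [4]. Cai and Wei [3] also showed, order-wise, that adapting to an unknown variance costs extra communication without interaction. Recent results on scalar one-bit estimation include [10], [11], [15].

Sharp constants are known for a single encoder [22] and for some one-bit problems [9]. Barnes and Özgür [1] give a Fisher information bound that is linear in the rate and sharp as the rate tends to zero.

Two source coding results underlie our formulas. For fixed $m$ and a Gaussian hyper-prior, equation (3) below is the sum-rate formula of the Gaussian CEO problem [17], [18], with one observation given to the decoder. Its connection to mean estimation appears in [9]. Theorem III.1 adds a minimax statement that is uniform in all parameters.

For fixed $v$, the integral in (9) is a continuum form of the Gaussian Heegard–Berger function [8], [19], [16], which concerns one encoder and side information of uncertain quality. We show that this function governs the regret under an unknown population variance. To our knowledge, this identification and the resulting limit (8) are new.

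## III. Personalized estimation with known variance

Let $t_0=t_1=t$ and $p=1+t/D^2$. Let $\alpha\in[0,1)$ be the unique solution of

$$
F(\alpha):=\ln\frac1{1-\alpha}+\frac1{m-1}\ln\Big(1+\frac{(m-1)\alpha}{p}\Big)=r. \tag{3}
$$

**Theorem III.1.** *Define*

$$\Psi=\frac{d\sigma_n^4}{\sigma_n^2+\sigma^2}\cdot\frac{m}{p+(m-1)\alpha}.$$

*There are a universal constant $C$ and a universal sequence $\varepsilon_d\to0$ such that, for all $m,n,d,\sigma_o,\sigma,D$ and $B\ge0$,*

$$\frac{\Psi}{10}\le\mathrm{TotReg}(\mathcal G,B)\le C\Psi,\qquad \Big|\frac{\mathrm{TotReg}(\mathcal G,B)}{\Psi}-1\Big|\le\varepsilon_d .$$

**Remark:** The second term of (3) lies in $[0,\alpha]$, so $1-e^{-r/2}\le\alpha\le1-e^{-r}$. Therefore

$$
\mathrm{TotReg}(\mathcal G,B)\asymp\frac{d\sigma_n^4}{t}\cdot\frac m{1+t/D^2+m\min(1,B/d)}. \tag{4}
$$

With $D=1$, this removes all logarithmic factors from [21, Theorems IV.1 and IV.4].

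### A. Estimation via modulo and Poisson codes

The first two lemmas give order-optimal estimates. They combine modulo quantization against side information, as in [14], with the localization and periodic refinement of [4]. In each, $k\le m$ speakers send fixed-length messages totalling at most $C_0kd$ bits, with $C_0$ universal. We assign the speaking roles uniformly at random using $U$, so each user's expected length is at most $C_0kd/m$.

**Lemma III.2** (Pilot estimates). *For every $T>0$, such a scheme lets each user $i$ compute $\hat\mu$ and $\hat t\in[0,T]$ with the following properties, for all $\mu\in\mathbb R^d$ and $t>0$:*

1. *$\|\hat\mu-x_i\|\le Ck\sqrt{dT}$ always;*
2. *$\|\hat\mu-\mu\|_4\le C\sqrt{dT/k}$ if $t\le T$;*
3. *$\|\hat t-\min(t,T)\|_q\le C_qT\big((kd)^{-1/2}+k^{-1}\big)$ for every $q\ge2$.*

**Lemma III.3** (All scales). *For every $t_0>0$, such a scheme lets each user compute $\hat s_i$ with $\|\hat s_i\|\le Ck\sqrt{d/t_0}$ and*

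$$\mathbb E\|\hat s_i-s_i\|^2\le\frac{Cd}{kt_0}\big(\sqrt{t_0/t}+k^{-1/2}\big)\qquad\text{for all }\mu\in\mathbb R^d,\ t\ge t_0.$$

For exact constants we use the Poisson representation of Li and El Gamal [13], as [21] does. We take Lebesgue measure as the reference and transmit only a random label of the selected point, in the spirit of [12].

**Lemma III.4** (List code). *Let $w>0$, $\varrho\ge0$ and $\delta\in(0,1)$. There is an encoder of length $\lceil d(\varrho+3\delta)/(2\ln2)\rceil$, together with a point $y=y(x,U)$ and a list $\mathcal L=\mathcal L(Z,U)\subset\mathbb R^d$, such that for every input $x$:*

1. *$y\sim\mathcal N(x,w\mathbb I_d)$ and $\mathbb P(y\notin\mathcal L)\le2e^{-c_\delta d}$;*
2. *given $y$, the mean measure of $\mathcal L\setminus\{y\}$ is at most $(2\pi we^{1+\varrho+2\delta})^{-d/2}$ times Lebesgue measure.*

**Lemma III.5** (Joint decoding). *Let $t=1$, and fix $m$ and $\alpha',\delta\in(0,1)$. If $r\ge F(\alpha')+4\delta$ and $d\ge d_0(m,\alpha',\delta)$, some protocol satisfies*

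$$\mathbb E\|\hat\mu_i-\mu\|^2\le\frac d{p+(m-1)\alpha'}+1\qquad\text{for all } i \text{ and }\|\mu\|^2\le dD^2.$$

These lemmas are proved in Appendices A–D.

*Proof of the upper bounds in Theorem III.1.* We record two bounds valid for any $t_0\le t_1$. Apply Lemma III.3 with $k=\min(m,\lfloor mB/(C_0d)\rfloor)$, or use $\hat s_i=0$ if $k=0$. This gives

$$R\le\frac{Cm}{t_0(1+m\min(1,B/d))}. \tag{5}$$

The choice $\hat s_i=-x_i/t_0$ needs no communication and gives

$$R=\frac m{t_0^2}\Big(\frac{\|\mu\|^2}{d}+\frac{(t-t_0)^2}{t}\Big)\le\frac{m(D^2+t_1-t_0)}{t_0^2}. \tag{6}$$

When $t_0=t_1$, the smaller of these proves the bound $C\Psi$. The uniform bound $(1+o(1))\Psi$ is proved in Appendix E from Lemma III.5 and Theorem IV.5, whose proof does not use Theorem III.1. □

### B. Lower bound of regret with known variance

For any $\mu$ and $t>0$, define the efficiency of encoder $j$ under $x_j\sim\mathcal N(\mu,t\mathbb I_d)$ by

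$$a_j(\mu,t)=\frac1{dt}\,\mathbb E\big\|\mathbb E[x_j-\mu\mid Z_j,U]\big\|^2\in[0,1].$$

The minimum mean square error (MMSE) of $x_j$ given $(Z_j,U)$ is then $dt(1-a_j)$. For a hyper-prior density $\Pi$ on $\mu$, let $a_j^\Pi$ be the average of $a_j(\mu,t)$, and let $J(\Pi)=\mathbb E\|\nabla\ln\Pi(\mu)\|^2$. The next lemma is a case of the van Trees inequality [6].

**Lemma III.6.** *If $\Pi$ is continuously differentiable with compact support and $\mu\sim\Pi$, then*

$$\mathbb E\|\hat\mu_i-\mu\|^2\ge\frac{dt}{1+tJ(\Pi)/d+\sum_{j\ne i}a_j^\Pi}.$$

*Proof.* Let $V=\nabla\ln\Pi(\mu)+\sum_j(x_j-\mu)/t$. Integration by parts in $\mu$ gives $\mathbb E\langle\hat\mu_i-\mu,V\rangle=d$. In this identity we may replace $V$ by its conditional mean given $(\mu,x_i,Z_{-i},U)$. The summands of that conditional mean are orthogonal, with second moments $J(\Pi)$, $d/t$, and $da_j^\Pi/t$ for $j\ne i$. Apply Cauchy–Schwarz. □

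*Proof of the lower bounds in Theorem III.1.* Put

$$\lambda_d=(1+d^{-1/2})(1+2d^{-1/2}+2/d)\le10 .$$

We show that $\mathrm{TotReg}\ge\Psi/\lambda_d$.

For $D<\infty$, take $\Pi\propto(1-u)_+^b$, where $u=\|\mu\|^2/(dD^2)$ and $b=1+\sqrt d$. Then $u\sim\mathrm{Beta}(d/2,b+1)$, and

$$J(\Pi)=\frac{4b^2}{dD^2}\,\mathbb E\frac u{(1-u)^2}=\frac{b(d+2b)}{(b-1)D^2}=\frac{\lambda_dd}{D^2}.$$

Hence $p':=1+tJ(\Pi)/d\le\lambda_dp$. For $D=\infty$, the same inequality holds with a large enough finite radius.

Fix $i$ and write its Bayes risk $\mathbb E\|\hat\mu_i-\mu\|^2$ as $dt/N$. Let $\bar a$ be the average of $a_j^\Pi$ over $j\ne i$. Lemma III.6 says that $N\le p'+(m-1)\bar a$.

Stam's inequality [5] states that a density $f$ on $\mathbb R^d$ with finite variance and Fisher information satisfies $h(f)\ge\frac d2\ln(2\pi ed/J(f))$. The posterior of $\mu$ given $x_i$ has average Fisher information $dp'/t$. By Jensen's inequality, $h(\mu|x_i)\ge\frac d2\ln(2\pi et/p')$. The Gaussian maximum entropy bound now gives

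$$I(\mu;Z_{-i}|x_i,U)\ge\frac d2\ln\frac N{p'},\qquad H(Z_j|\mu,U)=I(x_j;Z_j|\mu,U)\ge\frac d2\ln\frac1{1-a_j^\Pi}.$$

As in the CEO converse [17], conditional independence given $(\mu,U)$ yields

$$H(Z_{-i}|x_i,U)=I(\mu;Z_{-i}|x_i,U)+\sum_{j\ne i}H(Z_j|\mu,U).$$

The length constraint holds under the mixture over $\Pi$, so the left side is at most $(m-1)dr/2$. By convexity,

$$r\ge\frac1{m-1}\ln\frac N{p'}+\ln\frac1{1-\bar a}. \tag{7}$$

Suppose $N>\lambda_d(p+(m-1)\alpha)$. Then $\bar a>\alpha$ and $N/p'>1+(m-1)\alpha/p$, so (7) contradicts (3). Thus $N\le\lambda_d(p+(m-1)\alpha)$ for every user, and (2) completes the proof. □

## IV. Personalized estimation with unknown variance

Now let $t_0<t_1$, and put

$$\kappa=\frac{\min(t_1,\,t_0+D^2)}{t_0}\in(1,\infty].$$

For the family $0\le\sigma\le S$, this is $\kappa=1+n\min(S,D)^2/\sigma_o^2$.

**Theorem IV.1.** *(a) If $D^2\ge\min(t_0,t_1-t_0)$, then (4) holds with $t=t_0$, for all $m,d$ and $B$.*

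*(b) Fix any $D,t_0,t_1$ and $r\in(0,\infty)$. As $m,d\to\infty$, at any relative speed,*

$$
\frac{\mathrm{TotReg}(\mathcal G,B)}{d\sigma_n^4/t_0}\to\frac1\alpha,\qquad\text{where}\quad\ln\frac1{1-\alpha}+\Big(1-\frac1\kappa\Big)\alpha=r. \tag{8}
$$

**Remark:** Without constraints, an unknown variance costs at most a factor $1+2/d$ [21, Theorem III.4]. With one bit per coordinate, the limit is $4/3$ for known variance and about $1.78$ for $\kappa=\infty$. As $r\to0$, the ratio of the unknown-variance limit to the known-variance limit tends to $2-1/\kappa$.

We derive (8) from a statement about whole regret curves. Fix $D$, $t_0$, $t_1<\infty$, a rate $r$, and a sequence along which $m,d\to\infty$. Call a continuous function $w:[t_0,t_1]\to(0,\infty)$ *attainable* if some protocols satisfy

$$R(\mu,t)\le\frac{t+w(t)}{t^2}+o(1)\qquad\text{uniformly on }\Theta.$$

Every continuous curve strictly above the unconstrained curve $1/t$ has this form. Define

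$$
\begin{aligned}
w_v(t)&=\min\{w(t'):\max(t,t_0,v-D^2)\le t'\le v\},\\
r^*(w)&=\sup_{t_0\le v\le t_1}\int_0^v\frac{\mathrm dt}{t+w_v(t)}.
\end{aligned} \tag{9}
$$

**Theorem IV.2.** *Along every such sequence, $w$ is attainable if $r>r^*(w)$ and is not attainable if $r<r^*(w)$.*

The two halves are Theorems IV.5 and IV.6 below.

**Corollary IV.3.** *Consider the family $0\le\sigma\le S$, with $0<S<\infty$, and fix $\alpha\in(0,1)$. As $m,d\to\infty$, the threshold value of $B/d$ for achieving*

$$\mathrm{TotReg}(\hat\theta_{1:m};G)\le\frac{1+o(1)}\alpha\cdot\frac{d\sigma_n^4}{\sigma_n^2+\sigma^2}\qquad\text{for all }G\in\mathcal G$$

*is*

$$\frac12\log_2\frac1{1-\alpha}+\frac\alpha2\log_2\Big(1+\frac{n\min(S,D)^2}{\sigma_o^2}\Big).$$

*Proof of Corollary IV.3.* Take $w(t)=t/\alpha-t$, and put $t_v=\max(t_0,v-D^2)$. The integral in (9) equals $-\ln(1-\alpha)+\alpha\ln(v/t_v)$. It is largest at $v=\kappa t_0$. □

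*Proof of Theorem IV.1.* For (a), the lower bound is Theorem III.1 for the subfamily $t=t_0$. The upper bound follows from (5) if $D^2\ge t_0$, and from (5) and (6) if $D^2\ge t_1-t_0$.

For (b), first let $t_1<\infty$. The constant regret curve $1/(\alpha't_0)$, with $\alpha'\in(0,1)$, corresponds to the increasing function $w(t)=t^2/(\alpha't_0)-t$. The integral in (9) equals

$$\ln\frac1{1-\alpha't_0/t_v}+\alpha't_0\Big(\frac1{t_v}-\frac1v\Big).$$

This increases for $v\le t_0+D^2$ and decreases afterwards. Hence

$$r^*(w)=-\ln(1-\alpha')+(1-1/\kappa)\alpha'.$$

By Theorem IV.2, every $\alpha'<\alpha$ is attainable, and no $\alpha'>\alpha$ is attainable along any subsequence. This proves (8).

For $t_1=\infty$, the lower bound follows by restricting to $t\le T$ and letting $T\to\infty$. The upper bound is in Appendix G. □

### A. Estimation via layered Poisson codes

A small fraction of the users supply a pilot estimate $(\nu,u)$ of $(\mu,t)$. In the same round, the others send layered descriptions of their samples. A receiver uses $\nu$ as side information, and uses $u$ to decide how many layers to decode. The encoders never see the pilot.

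In this subsection $t_0\le t_1<\infty$, and $D,t_0,t_1,w$ and the rates are fixed.

**Lemma IV.4** (Layered code). *Let $r'>r^*(w)$. There is $\eta>0$ such that, for all large $d$, the following holds for an encoder whose length never exceeds $dr'/(2\ln2)$. For each $(\nu,u)\in\Theta$ there are a decoded vector $\hat y(Z,U;\nu,u)$ and an ideal vector $y(x,U;\nu,u)$ with*

$$\mathbb E[y|x]=x,\qquad\|\hat y-\nu\|\le C\sqrt d .$$

*Call $(\mu,t)\in\Theta$ near $(\nu,u)$ if $\|\mu-\nu\|^2\le\eta d/2$ and $|t-u|\le\eta$. For every such $(\mu,t)$,*

$$\mathbb E_{\mu,t}\|\hat y-y\|^2\le e^{-cd},\qquad\mathbb E_{\mu,t}\|\hat y-\mu\|^2\le d(t+w(t))+1. \tag{10}$$

The proof is in Appendix F. Since $m$ may grow arbitrarily faster than $d$, even an exponentially small decoding bias could dominate the regret. We remove it by a one-step correction of Le Cam type.

**Theorem IV.5.** *If $r>r^*(w)$, then $w$ is attainable by protocols that meet the length constraint for every input. Each user also obtains $\tilde\mu_i$ such that, uniformly on $\Theta$,*

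$$\mathbb E\|\tilde\mu_i-\mu\|^2\le\frac dm\big(t+w(t)+o(1)\big),\qquad\|\mathbb E\tilde\mu_i-\mu\|^2=o(d/m). \tag{11}$$

*Proof of Theorem IV.5.* Fix $r'\in(r^*(w),r)$ and a small $\beta>0$. Let $k=\lfloor\beta m\rfloor$ random users run Lemma III.2 with $T=t_1$. The others run independent copies of Lemma IV.4. For small $\beta$ the rate is at most $r$.

User $i$ projects its pilot estimates onto the ball and the interval defining $\Theta$, obtaining $(\nu,u)$. This increases neither error. Let $\mathcal J$ be the set of non-pilot users other than $i$. Define

$$\tilde\mu_i=\nu+\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\big(\hat y_j-\mathbb E_{\nu,u}\hat y\big),\qquad\hat s_i=\frac{\tilde\mu_i-x_i}u .$$

Here $\mathbb E_{\nu,u}\hat y$ is the mean output of the same decoder on an input drawn from $\mathcal N(\nu,u\mathbb I_d)$. Always $\|\tilde\mu_i-\nu\|\le C\sqrt d$. Given the roles and the pilot, the $\hat y_j$ with $j\in\mathcal J$ are i.i.d.

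By the fourth moment bounds of Lemma III.2, the true parameter fails to be near $(\nu,u)$ with probability at most $Ck^{-2}$. By Cauchy–Schwarz, this event contributes at most $Cd/k^2=o(d/m)$ to $\mathbb E\|\tilde\mu_i-\mu\|^2$.

Now fix a pilot value to which the true parameter is near. The conditional total variance of $\tilde\mu_i$ is at most $(d(t+w(t))+1)/|\mathcal J|$. Since $y$ is unbiased, the conditional bias is

$$g(\mu,t)-g(\nu,u),\qquad\text{where}\quad g(\mu',t')=\mathbb E_{\mu',t'}[\hat y-y].$$

Every point of the segment from $(\nu,u)$ to $(\mu,t)$ lies in $\Theta$ and is near $(\nu,u)$. Along this segment, the derivative of $g$ is the expectation of $\hat y-y$ times the Gaussian score in that direction. At $(\mu',t')$, the score has second moment

$$\frac{\|\mu-\nu\|^2}{t'}+\frac{d(t-u)^2}{2t'^2}.$$

By (10) and Cauchy–Schwarz, the squared bias is therefore at most

$$Ce^{-cd}\big(\|\mu-\nu\|^2+d(t-u)^2\big).$$

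Its expectation is at most $Ce^{-cd}d/k=o(d/m)$. This proves (11), apart from a factor $1/(1-\beta)$ in the first bound.

Finally,

$$\hat s_i-s_i=\frac{\tilde\mu_i-\mu}t+(\tilde\mu_i-x_i)\Big(\frac1u-\frac1t\Big).$$

We have $\|\tilde\mu_i-x_i\|_4\le C\sqrt d$, and Lemma III.2 gives $\|u-t\|_4=o(m^{-1/2})$. So the last term has second moment $o(d/m)$. Letting $\beta\to0$ sufficiently slowly along the sequence completes the proof. □

### B. Lower bound of regret with unknown variance

An encoder cannot tell how the spread of its sample divides between $\mu$ and $t$. We use a continuum of hyper-priors that all give the sample the same law. The efficiencies at all the corresponding variances are then charged to a single entropy budget.

**Theorem IV.6.** *If $t_0<t_1<\infty$ and $w$ is attainable, then $r\ge r^*(w)$.*

*Proof of Theorem IV.6.* Fix $v\in(t_0,t_1]$. For $0<t<v$, let $\Pi_t=\mathcal N(0,(v-t)\mathbb I_d)$. Let $\bar a(t)$ be the average of $a_j(\mu,t)$ over all users $j$ and over $\mu\sim\Pi_t$. Define $\omega(t)\in[0,\infty]$ by

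$$\bar a(t)=\frac t{t+\omega(t)}.$$

*Step 1: one budget for all variances.* Feed encoder $j$ with $x\sim\mathcal N(0,v\mathbb I_d)$. Since $(0,v)\in\Theta$, we have $H(Z_j|U)\le dr/2$.

Let $\xi_\gamma=\sqrt\gamma\,x+W$, with $W$ an independent standard Gaussian vector, and let $t=(1/v+\gamma)^{-1}$. Then $\mu:=\mathbb E[x|\xi_\gamma]$ is a nonzero multiple of $\xi_\gamma$ with law $\Pi_t$, and $x|\mu\sim\mathcal N(\mu,t\mathbb I_d)$. Thus the MMSE per coordinate of $x$ given $(\xi_\gamma,Z_j,U)$, averaged over $j$, is

$$M(\gamma)=t(1-\bar a(t)).$$

The I-MMSE identity [7] states that $I(x;\xi_\Gamma)=\frac12\int_0^\Gamma\mathrm{mmse}(x|\xi_\gamma)\,\mathrm d\gamma$ for every square-integrable input. Apply it both unconditionally and conditionally on $(Z_j,U)$ in

$$H(Z_j|U)\ge I(Z_j;\xi_\Gamma|U)=I(x;\xi_\Gamma)-I(x;\xi_\Gamma|Z_j,U).$$

Average over $j$, let $\Gamma\to\infty$, and substitute $\mathrm d\gamma=-\mathrm dt/t^2$. This gives

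$$r\ge\int_0^\infty\big(t-M(\gamma)\big)\,\mathrm d\gamma=\int_0^v\frac{\mathrm dt}{t+\omega(t)}. \tag{12}$$

*Step 2: $\omega$ is nondecreasing.* For $\gamma'>\gamma$, observing $\xi_{\gamma'}$ is equivalent, by sufficiency, to observing $\xi_\gamma$ and a further copy of $x$ in independent Gaussian noise of variance $1/(\gamma'-\gamma)$. A linear combination of this copy with the previous estimate shows that

$$1/M(\gamma')\ge1/M(\gamma)+\gamma'-\gamma.$$

Hence $1/\omega=1/M-1/t$ is nondecreasing in $\gamma$, so $\omega$ is nondecreasing in $t$.

*Step 3: small regret forces small $\omega$.* Fix $t$ with $\max(t_0,v-D^2)<t<v$, so that $\sqrt{v-t}<D$. Choose a fixed smooth function $\chi:[0,\infty)\to[0,1]$, compactly supported in $[0,D)$ and equal to one on a neighborhood of $[0,\sqrt{v-t}]$. The density

$$\Pi(\mu)\propto\Pi_t(\mu)\,\chi(\|\mu\|/\sqrt d)^2$$

is supported in the allowed ball. Its total variation distance from $\Pi_t$ tends to zero, and

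$$J(\Pi)\le(1+o(1))\Big(\frac{2d}{v-t}+\frac{8\sup|\chi'|^2}{d}\Big)=O(d).$$

Since $0\le a_j\le1$, Lemma III.6 and (2) give

$$\sup_\mu R(\mu,t)\ge\frac m{t\,[\,O(1)+m(\bar a(t)+o(1))\,]}=\frac1{t(\bar a(t)+o(1))}.$$

Attainability therefore implies $\limsup\omega(t)\le w(t)$.

By Step 2 and the continuity of $w$, it follows that $\limsup\omega(t)\le w_v(t)$ for every $t\in(0,v)$. Fatou's lemma in (12) yields $r\ge\int_0^v\mathrm dt/(t+w_v(t))$. The case $v=t_0$ follows by letting $v\downarrow t_0$. □

**Remark:** Section II of [21] constrains the entropy of $Z_i$ instead of its length. Theorems IV.1(b) and IV.2 hold under that constraint too. The converse uses only $H_G(Z_j|U)$, and a string of mean length at most $B$ has entropy at most $B+O(\log(2+B))$ bits.

## V. Conclusion

With known variance, the minimax regret is now characterized for all parameters, with an exact constant in high dimension. With unknown variance, one integral determines the attainable regret curves as $m,d\to\infty$, including the minimax value and the cost of adaptation. We have not determined the exact constant for fixed $d$, or for fixed $m$ with unknown variance. The codes that achieve the exact constants are not computationally efficient.

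## Appendix

We use two standard facts.

- **(G1)** If a Gaussian vector $W$ has $\mathbb E\|W\|^2\le Kd$ and covariance at most $K\mathbb I$, then $\mathbb P(\|W\|^2>e^\delta Kd)\le e^{-c_\delta d}$ for $\delta>0$. This is Gaussian concentration for the norm.
- **(G2)** A ball of squared radius $Kk$ in $\mathbb R^k$ has volume at most $(2\pi eK)^{k/2}$.

### A. Proof of Lemma III.2

Scale to $T=1$. Coordinates are treated independently, so consider one of them.

*Localization.* Each of $\lceil\sqrt k\rceil$ speakers rounds $x_j$ to the nearest multiple of $1/k$ and sends it modulo $2k$. This costs $O(\sqrt k\log(2k))=O(k)$ bits in total. User $i$ takes the representative $x_j'\in[x_i-k,x_i+k)$.

If $|x_j-x_i|<k/2$, the rounded value is recovered. Otherwise $|x_j'-x_j|\le3|x_j-x_i|$. In both cases,

$$|x_j'-x_j|\le(1+6|x_j-x_i|^2)/k .$$

So the average $\mu'$ of the $x'_j$ satisfies $\|\mu'-\mu\|_8\le Ck^{-1/4}$ when $t\le1$.

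*Refinement.* Each of the $k$ speakers sends two random signs $b_j,b_j'$, with conditional means $\cos x_j$ and $\sin x_j$. With $\iota=\sqrt{-1}$, put $\zeta=k^{-1}\sum_j(b_j+\iota b'_j)$. Then

$$\mathbb E\zeta=e^{\iota\mu-t/2},\qquad\|\zeta-\mathbb E\zeta\|_q\le C_qk^{-1/2}.$$

Set $\hat\mu=\mu'+\arg(\zeta e^{-\iota\mu'})$, with $\arg\in(-\pi,\pi]$ and $\arg0=0$. Then $|\hat\mu-x_i|\le k+\pi$, which proves part 1.

For $t\le1$ we claim that

$$|\hat\mu-\mu|\le C|\zeta-\mathbb E\zeta|+(1+\pi)|\mu'-\mu|^2 .$$

If $|\mu'-\mu|>1$, the last term suffices. Otherwise the error is at most $1+\pi$, so the first term suffices when $|\zeta-\mathbb E\zeta|>e^{-1/2}/2$. In the remaining case, the angle between $\zeta$ and $\mathbb E\zeta$ is at most $\min(\pi/6,C|\zeta-\mathbb E\zeta|)$. The argument then does not wrap around, so the error equals this angle. Taking fourth moments and using Minkowski's inequality across coordinates proves part 2.

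*Variance.* Let $A$ be the average of $|\zeta|^2$ over the $d$ coordinates. Its terms are independent, with means $e^{-t}+O(1/k)$ and centered $L^q$ norms at most $C_qk^{-1/2}$. The Marcinkiewicz–Zygmund inequality gives

$$\|A-e^{-t}\|_q\le C_q\big((kd)^{-1/2}+k^{-1}\big).$$

Clip $A$ to $[e^{-1},1]$ and let $\hat t$ be its negative logarithm. This map is Lipschitz and sends $e^{-t}$ to $\min(t,1)$, which proves part 3. □

### B. Proof of Lemma III.3

Scale to $t_0=1$. Losing a constant factor, assume $k=2^L$. For $\ell=0,\dots,L$, run Lemma III.2 with $T_\ell=4^{\ell+1}$ and $k_\ell=k2^{-\ell}$ speakers. The total length is $O(kd)$.

Select the first level with $\hat t_\ell\le T_\ell/2$, and output

$$\hat s^{(\ell)}=\frac{\hat\mu_\ell-x_i}{\max(\hat t_\ell,T_\ell/16)}.$$

Output zero if there is no such level. Always $\|\hat s^{(\ell)}\|\le Ck_\ell\sqrt{d/T_\ell}$, which gives the norm bound.

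Call $\ell$ *matched* if $T_\ell/16\le t\le T_\ell$. There are at most three matched levels. For each of them, Lemma III.2 and Cauchy–Schwarz give

$$\mathbb E\|\hat s^{(\ell)}-s_i\|^2\le\frac{Cd}{k_\ell T_\ell}\le\frac{Cd}{k\sqrt t}.$$

It remains to treat the event $\mathcal E$ that no matched level is selected. Let

$$\mathcal E_\ell=\{|\hat t_\ell-\min(t,T_\ell)|\ge T_\ell/4\}.$$

Lemma III.2 with $q=8$ gives $\mathbb P(\mathcal E_\ell)\le Ck_\ell^{-4}$. Selecting a level with $t>T_\ell$ implies $\mathcal E_\ell$. Selecting one with $t<T_\ell/16$ implies $\ell\ge1$ and $\mathcal E_{\ell-1}$. Since $k_\ell\ge1$,

$$\mathbb E[\|\hat s_i\|^2;\mathcal E]\le C\sum_\ell\frac{dk_\ell^2}{T_\ell}\,k_\ell^{-7/2}\le Cdk^{-3/2}.$$

Also $\mathbb E[\|s_i\|^2;\mathcal E]\le C(d/t)\sqrt{\mathbb P(\mathcal E)}$. If $t>k^2$, this is at most $Cd/(k\sqrt t)$.

Otherwise let $\ell_*\le L$ be the first level with $t\le T_{\ell_*}/4$. This level is matched, and $k_{\ell_*}\ge k/(2\sqrt t)$. Outside $\bigcup_{\ell\le\ell_*}\mathcal E_\ell$, a matched level is selected. Hence

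$$\sqrt{\mathbb P(\mathcal E)}\le C/k_{\ell_*}\le C\sqrt t/k,$$

which again gives $Cd/(k\sqrt t)$. Adding the three contributions proves the lemma. □

### C. Proof of Lemma III.4

Let $b$ be the stated length. Let $U$ contain a unit-intensity Poisson process $\{(Y,\tau)\}$ on $\mathbb R^d\times(0,\infty)$, with independent uniform $b$-bit labels. Let $\phi$ be the density of $\mathcal N(0,w\mathbb I_d)$.

The encoder selects the point minimizing $\tau/\phi(Y-x)$ and sends its label. Let $y$ be the location of this point. The list consists of the locations of all points with that label and with

$$\tau\le\bar\tau:=(2\pi we^{1-\delta})^{-d/2}.$$

By the mapping theorem, the points $(Y,\tau/\phi(Y-x))$ form a Poisson process of intensity $\phi(Y-x)$. So $y\sim\mathcal N(x,w\mathbb I_d)$, and the minimum $E$ is an independent standard exponential variable.

The selected point has $\tau=E\phi(y-x)$. This is at most $\bar\tau$ unless $E>e^{\delta d/4}$ or $\|y-x\|^2<(1-\delta/2)dw$. The exponential and chi-square tail bounds give part 1.

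Given the selected point and its label, the other points form a unit-intensity Poisson process on $\{\tau>E\phi(Y-x)\}$, with independent uniform labels. Those in the list have spatial intensity at most $2^{-b}\bar\tau$. This gives part 2. □

### D. Proof of Lemma III.5

Each user applies an independent copy of Lemma III.4 with $w=1/\alpha'-1$ and $\varrho=F(\alpha')$. This fits the budget for large $d$.

Fix a receiver $i$ and put $z=x_i/p$. Since $(p-1)\|\mu\|^2\le d$,

$$\mathbb E\|z-\mu\|^2=\frac{d+(p-1)^2\|\mu\|^2}{p^2}\le\frac dp. \tag{13}$$

Let $Y$ be the matrix with rows $y_j-z$, $j\ne i$. Its columns are independent Gaussian vectors with a common covariance, and

$$\mathbb E\,YY^\top\preceq d\Sigma,\qquad\Sigma=\mathbb I_{m-1}/\alpha'+\mathbf 1\mathbf 1^\top/p.$$

For a nonempty set $A$ of rows, let $\Sigma_{A|A^c}$ be the Schur complement, and consider the test

$$\big\|\Sigma_{A|A^c}^{-1/2}\big(Y_A-\Sigma_{A,A^c}\Sigma_{A^c}^{-1}Y_{A^c}\big)\big\|_F^2\le e^\delta d|A| .$$

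The linear map inside the norm turns covariance $\Sigma$ into the identity. By (G1), the true tuple passes all tests except with probability $Ce^{-cd}$.

The receiver outputs the tuple in $\prod_{j\ne i}\mathcal L_j$ that passes all tests, if there is exactly one. Otherwise it sets every $\hat y_j=z$.

By concavity of $a\mapsto\ln(1+a\alpha'/p)$,

$$\det\Sigma_{A|A^c}=\alpha'^{-|A|}\,\frac{1+(m-1)\alpha'/p}{1+(m-1-|A|)\alpha'/p}\le(we^\varrho)^{|A|}.$$

Condition on all samples and all $y_j$. The lists remain independent. If a passing tuple is wrong exactly on $A$, its $A$ components lie in a fixed ellipsoid. By (G2), that ellipsoid has volume at most $(2\pi we^{1+\varrho+\delta})^{d|A|/2}$. By Lemma III.4, the expected number of such tuples is at most $e^{-\delta d|A|/2}$.

Thus decoding fails with probability at most $Ce^{-cd}$. The test on all rows ensures $\|\hat y_j-z\|\le C\sqrt d$. Cauchy–Schwarz then gives $\mathbb E\|\hat y_j-y_j\|^2\le Ce^{-cd}$. All constants are independent of $p\ge1$.

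With $N=p+(m-1)\alpha'$, output

$$\hat\mu_i=\Big(x_i+\alpha'\sum_{j\ne i}\hat y_j\Big)\Big/N .$$

With $y_j$ in place of $\hat y_j$, its risk is

$$\frac{d(1+(m-1)\alpha')+(p-1)^2\|\mu\|^2}{N^2}\le\frac dN .$$

Decoding errors add less than one for large $d$. □

### E. The uniform upper bound in Theorem III.1

Scale to $t=1$, and let $\Delta_m(r)$ be the minimax value of $R/m$. For $2\le k\le m$,

$$\Delta_m(r)\le\Delta_k(mr/k). \tag{14}$$

To see this, assign the roles of a $k$-user protocol to random users. Each silent user applies the estimator of a uniformly random role, with its own sample in place of that role's sample. Every user then has the average risk of the $k$ roles, and the expected length is at most $B$.

Put $N=(m-1)\alpha$, and note that $N\le mr$. It suffices to prove

$$\limsup\,(p+N)\Delta_m(r)\le1$$

along every parameter sequence with $d\to\infty$. Passing to a subsequence, assume that $m,r,mr,p$ and $N$ converge in $[0,\infty]$.

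If $N/p\to0$, then (13) proves the claim. So whenever $N$ is bounded, we may assume that $p$ is bounded and $\lim N>0$.

*Case 1: $m$ is constant.* Fix $0<\alpha'<\lim\alpha$. Since $r-F(\alpha')\ge\alpha-\alpha'$ eventually, Lemma III.5 applies with a fixed $\delta$. Let $\alpha'\uparrow\lim\alpha$.

*Case 2: $m\to\infty$ and $\lim r>0$.* By (3), $\alpha\to1-e^{-\lim r}$. Take a constant $w$ with $\ln(1+1/w)<\lim r$. For $t_0=t_1=1$ we have $r^*(w)=\ln(1+1/w)$, so Theorem IV.5 applies.

Put $N'=m/(1+w)$ and output $\beta\tilde\mu_i$, where $\beta=N'/(N'+p-1)$. By (11), its risk per coordinate is at most

$$(1+o(1))\Big(\frac{\beta^2}{N'}+(1-\beta)^2\frac{\|\mu\|^2}d\Big)\le\frac{1+o(1)}{N'+p-1}.$$

Let $1/(1+w)\uparrow\lim\alpha$.

*Case 3: $r\to0$ and $mr\to\infty$.* Fix $r'>0$ and use (14) with $k=\lfloor mr/r'\rfloor$. Case 2 gives

$$\Delta_m(r)\le\frac{1+o(1)}{p+mr(1-e^{-r'})/r'}.$$

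Use $N\le mr$ and let $r'\downarrow0$.

*Case 4: $m\to\infty$ and $mr\to W<\infty$.* Let $p_\infty=\lim p$. By (3), $N$ tends to the unique root $N_\infty$ of

$$N_\infty+\ln(1+N_\infty/p_\infty)=W.$$

For fixed $k$, (14) and Case 1 give $\limsup\Delta_m(r)\le1/(p_\infty+N_k)$, where

$$-(k-1)\ln\Big(1-\frac{N_k}{k-1}\Big)+\ln\Big(1+\frac{N_k}{p_\infty}\Big)=\frac{k-1}kW .$$

Here $N_k\le W$, so $N_k\to N_\infty$ as $k\to\infty$. □

### F. Proof of Lemma IV.4

*Encoder.* Fix a small $\eta>0$ and a finite grid in $[t_0,t_1]$ that contains both endpoints and has spacing at most $\eta$. The encoder first sends the grid point $\hat v$ nearest to $\|x\|^2/d$.

Let $L=\lceil\hat v/\eta\rceil+4$ and $T_\ell=\ell\eta$. For $1\le\ell\le L$, let $w_\ell$ be the minimum of $w(t')$ over $t'\in[t_0,t_1]$ with

$$\max\big(\min(T_\ell,\hat v),\,\hat v-D^2\big)-4\eta\le t'\le\hat v+\eta. \tag{15}$$

This set contains $\hat v$, and $w_\ell$ is nondecreasing in $\ell$. Put $w_{L+1}=\infty$ and

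$$\gamma_\ell=\frac1{w_\ell}-\frac1{w_{\ell+1}},\qquad V_\ell=\Big(\frac1{T_\ell}+\frac1{w_{\ell+1}}\Big)^{-1},\qquad\varrho_\ell=\ln(1+\gamma_\ell V_\ell).$$

Layers with $\gamma_\ell=0$ are omitted. For each other layer, apply an independent copy of Lemma III.4 with parameters $(1/\gamma_\ell,\varrho_\ell,\delta)$. It produces a point $\xi_\ell\sim\mathcal N(x,\mathbb I_d/\gamma_\ell)$ and a list $\mathcal L_\ell$. The header $\hat v$ determines all lengths, so the code is prefix-free.

*Length.* We have $\varrho_\ell=\ln(1+T_\ell/w_\ell)-\ln(1+T_\ell/w_{\ell+1})$. Regrouping gives

$$\sum_\ell\varrho_\ell=\sum_{\ell=1}^L\int_{T_{\ell-1}}^{T_\ell}\frac{\mathrm ds}{s+w_\ell}.$$

For $s\le\min(T_\ell,\hat v)$, every $t'$ allowed in the definition of $w_\ell$ is within $4\eta$ of the interval defining $w_{\hat v}(s)$. Also $T_L\le\hat v+5\eta$. Since $w$ is uniformly continuous and bounded away from zero, the sum is at most $r^*(w)+o(1)$ as $\eta\to0$, uniformly in $\hat v$.

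Choose $\eta$, and then $\delta$, so that $\sum_\ell(\varrho_\ell+3\delta)<r'$ for every $\hat v$. The header and rounding add $O(1)$ bits. The length bound therefore holds for large $d$.

*Decoder.* Let $\ell_0=\min(L,\lceil u/\eta\rceil+2)$. For $\ell=L,\dots,\ell_0$, form

$$z_\ell=V_\ell\Big(\frac\nu{T_\ell}+\sum_{l>\ell}\gamma_l\hat\xi_l\Big).$$

Consider the ball about $z_\ell$ of squared radius $e^\delta d(1/\gamma_\ell+V_\ell)$. If it contains exactly one point of $\mathcal L_\ell$, call that point $\hat\xi_\ell$. Otherwise set $\hat\xi_\ell=z_\ell$. Define

$$\hat y=w_{\ell_0}\sum_{\ell\ge\ell_0}\gamma_\ell\hat\xi_\ell,\qquad y=w_{\ell_0}\sum_{\ell\ge\ell_0}\gamma_\ell\xi_\ell .$$

Given $x$, we have $y\sim\mathcal N(x,w_{\ell_0}\mathbb I_d)$, so $\mathbb E[y|x]=x$. Each $z_\ell$ is a convex combination of $\nu$ and previously decoded points. There are finitely many pairs $(\hat v,\ell)$, so induction gives $\|\hat y-\nu\|\le C\sqrt d$.

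*Error analysis.* Suppose $(\mu,t)$ is near $(\nu,u)$, and let $v=\min(t_1,t+\|\mu\|^2/d)$. Except with probability $Ce^{-cd}$,

$$|\hat v-v|\le\eta,\qquad\|x-\nu\|^2\le d(t+\eta). \tag{16}$$

The second bound follows from (G1). For the first, $\|x\|/\sqrt d$ concentrates about $\sqrt{t+\|\mu\|^2/d}$ uniformly in $\mu$, and squaring followed by clipping to $[t_0,t_1]$ is Lipschitz.

Condition on an $x$ satisfying (16). Since $v-D^2\le t\le v$, we have

$$\hat v-D^2-\eta\le t\le\hat v+\eta .$$

It follows that $\ell_0=\lceil u/\eta\rceil+2$ and $t+\eta\le T_{\ell_0}\le t+4\eta$. Thus $t'=t$ satisfies (15) at level $\ell_0$, and $w_{\ell_0}\le w(t)$.

For $\ell\ge\ell_0$, let $z_\ell^*$ be the center computed from the true points $\xi_l$, $l>\ell$. Then $\xi_\ell-z_\ell^*$ is Gaussian with isotropic covariance, and

$$\mathbb E\|\xi_\ell-z^*_\ell\|^2=\frac d{\gamma_\ell}+V_\ell^2\Big(\frac{\|x-\nu\|^2}{T_\ell^2}+\frac d{w_{\ell+1}}\Big)\le d\Big(\frac1{\gamma_\ell}+V_\ell\Big).$$

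By (G1) and Lemma III.4, $\xi_\ell$ lies both in its list and in the decoding ball about $z_\ell^*$, except with probability $Ce^{-cd}$.

Given $x$, the center $z_\ell^*$ is independent of layer $\ell$. Moreover $1/\gamma_\ell+V_\ell=e^{\varrho_\ell}/\gamma_\ell$. By (G2) and Lemma III.4, the expected number of other list points in the ball is at most $e^{-\delta d/2}$.

A union bound over the layers gives $\mathbb P(\hat y\ne y)\le Ce^{-cd}$. Since $\|\hat y-y\|_4\le C\sqrt d$, the first bound in (10) follows for large $d$. The second follows from it and from

$$\mathbb E\|y-\mu\|^2=d(t+\mathbb Ew_{\ell_0})\le d(t+w(t))+Cde^{-cd}.\qquad\square$$

### G. Unbounded variance in Theorem IV.1(b)

Scale to $t_0=1$ and let $t_1=\infty$. Fix $\alpha'<\alpha$, and put

$$r'=-\ln(1-\alpha')+(1-1/\kappa)\alpha'<r.$$

On every interval $[1,T]$, the function $w(t)=t^2/\alpha'-t$ has $r^*(w)\le r'$. Fix $T>4$, and run Theorem IV.5 on $[1,T]$ at rate $(r+r')/2$.

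Project its estimate onto the ball of radius $m\sqrt d$ about zero, and call the result $\hat s_i'$. The projection increases the distance to $s_i$ by at most $\|s_i\|^2/(m\sqrt d)$, which has $L^2$ norm $O(\sqrt d/m)$. Hence

$$\mathbb E\|\hat s_i'-s_i\|^2\le\frac dm\Big(\frac1{\alpha'}+o(1)\Big)\qquad\text{for }t\le T.$$

With the remaining rate, let $\lfloor\beta m\rfloor$ speakers run Lemma III.3, and also Lemma III.2 at scale $T$. Here $\beta>0$ depends only on $r-r'$. Call the outputs $\hat s''_i$ and $\hat t$. Then

$$\mathbb E\|\hat s''_i-s_i\|^2\le\frac dm\Big(\frac C{\beta\sqrt T}+o(1)\Big)\qquad\text{for }t\ge T/4,$$

with $C$ universal.

Output $\hat s_i'$ if $\hat t\le T/2$, and $\hat s''_i$ otherwise. Using either estimate outside its stated range of $t$ requires $|\hat t-\min(t,T)|\ge T/4$. By Lemma III.2 with $q=16$, this has probability $O(m^{-8})$. Both estimates have norm $O(m\sqrt d)$, so by Cauchy–Schwarz this event contributes $o(d/m)$ to the risk.

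Therefore, uniformly on $\Theta$,

$$R\le\frac1{\alpha'}+\frac C{\beta\sqrt T}+o(1).$$

Take the upper limit as $m,d\to\infty$. Then let $T\to\infty$, and finally $\alpha'\uparrow\alpha$. □
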